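\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\begin{center}
{\Large The $H^{\infty}$-control problem for parabolic systems\\[2pt] without admissibility conditions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent Abstract. We study the $H^\infty$-control problem with static state feedback when the state operator $A$ generates an analytic semigroup on a Hilbert space. The output operators are bounded, while the control and disturbance operators need only be continuous with values in $(D(A^*))'$. We prove that a level $\gamma$ is achieved by a feedback continuous on $(D(A^*))'$ if and only if it is achieved in open loop and exceeds the high frequency gain of the uncontrolled system. If, in a uniform sense, there are no invariant zeros on the imaginary axis, this is also equivalent to the existence of a nonnegative stabilizing solution of the algebraic Riccati equation, posed in an interpolation space, which satisfies a short time inequality. The high frequency and short time conditions hold automatically for distributed disturbances. We give an application to a Dirichlet control in $H^{-1/2}$ for the heat equation with a subcritical Hardy potential, and two counterexamples.

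\section{Introduction}

In the $H^\infty$-control problem one looks for a feedback which stabilizes the system
\[
y'=Ay+B_1w+B_2u,\qquad z=C_1y+D_1u,
\]
and makes the $L^2$-gain from the disturbance $w$ to the output $z$ less than a given $\gamma$. The problem goes back to Zames \cite{Z}. For its solution by Riccati equations in finite dimensions see \cite{DGKF,KPR}. In infinite dimensions, the results depend on how unbounded $B_2$ is allowed to be.

Pritchard--Salamon systems are treated in \cite{vK}, and hyperbolic systems with an $L^2$-admissible $B_2$ in \cite{Ba}. For analytic semigroups, the theory of McMillan and Triggiani \cite{MT}, \cite[Chapter 6]{LT} requires that $(\mu-A)^{-\theta}B_2$ be bounded for some $\theta<1$. A similar strict inequality occurs in the Hamiltonian approach to the regulator problem \cite{Wy}. The theory of well-posed systems \cite{St,Mi,MS} is more general, but its controllers may be unbounded or dynamic, and its algebraic Riccati equations rest on additional regularity assumptions.

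Our starting point is a theorem of Marinoschi \cite[Theorem 3.1]{M}, applied to Hardy potentials in \cite{M,CMR}. It assumes that $e^{At}$ is analytic and compact on $H$, that $B_1$ is bounded, that $D_1^*D_1=I$ and $D_1^*C_1=0$, that $(A,C_1)$ is detectable, and that
\begin{equation}
\|B_2^*e^{A^*t}\|_{L(H,U)}\in L^1(0,T)\quad\mbox{for all }T>0, \label{L1}
\end{equation}
together with an infinite time variant of (\ref{L1}). It states that if a bounded feedback solves the problem, then the Riccati equation has a stabilizing solution $P\ge0$, and that for such a $P$ the feedback $-B_2^*P$, defined on a dense subspace, solves the problem.

In this paper $B_1$ and $B_2$ are arbitrary continuous operators with values in $(D(A^*))'$. This is the limiting case $\theta=1$. We keep the analyticity of $e^{At}$ and the boundedness of $C_1$ and $D_1$, and prove the following.

\begin{itemize}
\item With no further hypothesis, the infimum of the gains of the stabilizing feedbacks which are continuous on $(D(A^*))'$ is $\max\{\gamma_{ol},\gamma_\infty\}$. Here $\gamma_{ol}$ is the best level for a controller who knows the whole disturbance in advance, and $\gamma_\infty=\limsup_{|\omega|\to\infty}\|C_1(i\omega-A)^{-1}B_1\|$.
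\item Under a uniform condition on the zeros, weaker than the hypotheses of \cite{M} on $C_1$ and $D_1$, the levels above this infimum are characterized by the Riccati equation in its classical form and a short time inequality.
\item If $B_1$ is bounded, or more generally if $\|(n-A)^{-1}B_1\|\to0$, then $\gamma_\infty=0$ and the short time inequality always holds.
\end{itemize}

In particular, compactness and both integrability hypotheses disappear from the theorem of \cite{M}, and its two implications become an equivalence with a bounded feedback. As far as we know, these statements are new for $\theta=1$. The Riccati equation has to be posed in a space larger than $H$. Indeed, we show that $-B_2^*P$ may be unbounded and that its closed loop may fail to be a $C_0$-semigroup on $H$. The bounded feedback must therefore be built in another way. We penalize $u'$ and minimize the value of the resulting game with respect to $u(0)$.

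Several devices are borrowed. Taking $u'$ as the control goes back to Fattorini \cite{F}. Input filters were recently used in \cite{NP} to obtain dynamic stabilizers for parabolic systems with finitely many, possibly non-admissible, inputs. In finite dimensions, static state feedback performs as well as dynamic feedback \cite{KPR}, and it is a familiar idea there to remove a controller state by minimizing a storage function. The construction of $P$ from a game follows \cite{Ba,M,St}, and the analyticity of the closed loop is obtained by the scaling argument of \cite{An}. The short time inequality is an analogue of the discrete time condition $\gamma^2-B_1^*PB_1>0$, see \cite{BB}.

Section \ref{Prel} fixes the setting. The main theorem is stated and proved in Section \ref{Main}. Section \ref{Hardy} contains the application to a Hardy potential and Section \ref{Diag} the counterexamples.

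\section{Problem setting and preliminaries\label{Prel}}

Let $H,U,W,Z$ be complex Hilbert spaces. Real systems are covered by complexification, since all our constructions preserve real data. We consider
\begin{equation}
y'=Ay+B_1w+B_2u,\quad z=C_1y+D_1u\quad\mbox{on }\R_+=(0,\infty),\qquad y(0)=y_0. \label{sys}
\end{equation}
We put $H_{-1}=(D(A^*))'$, the duality being taken with respect to the pivot $H$. Throughout the paper we assume:

\begin{itemize}
\item[$(h_1)$] $A$ generates an analytic $C_0$-semigroup on $H$, and
\[
B_1\in L(W,H_{-1}),\quad B_2\in L(U,H_{-1}),\quad C_1\in L(H,Z),\quad D_1\in L(U,Z).
\]
\end{itemize}

The extension $A\in L(H,H_{-1})$ generates an analytic semigroup on $H_{-1}$, with domain $H$, and (\ref{sys}) is understood in the mild sense in $H_{-1}$. ``Stable'' will always mean exponentially stable. The resolvent $R(s)=(s-A)^{-1}$ satisfies
\begin{equation}
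\|R(s)\|_{L(H_{-1},H)}+|s|\,\|R(s)\|_{L(H)}+|s|\,\|R(s)\|_{L(H_{-1})}\le c \label{res}
\end{equation}
for $\re s\ge0$ and $|s|$ large, and for all $\re s\ge 0$ if $A$ is stable. By density, $R(s)f\to0$ in $H$ as $|s|\to\infty$, $\re s\geq 0$, for each $f\in H_{-1}$.

We use the interpolation space $V=(H_{-1},H)_{1/2,2}$ and its dual $V'=(H,D(A^*))_{1/2,2}$. We have
\begin{equation}
D(A^*)\subset V'\subset H\subset V\subset H_{-1},\qquad \|y\|_V^2\le c\|y\|_H\|y\|_{H_{-1}}. \label{interp}
\end{equation}
The pairings which extend the scalar product of $H$ are denoted by $\langle\cdot,\cdot\rangle$, and the norm of any space $L^2(\R_+;X)$ by $\|\cdot\|_2$. For a state, $\|y\|_2$ refers to $X=H$. We set
\[
\mathcal Y=L^2(\R_+;H)\cap H^1(\R_+;H_{-1}),\qquad \mathcal Y_*=L^2(\R_+;D(A^*))\cap H^1(\R_+;H).
\]

\begin{definition}\label{solves}\rm
An operator $F\in L(H,U)$ \emph{solves the $H^\infty$-problem at level $\gamma$} if the following hold. The part in $H$ of $A_F=A+B_2F$ generates a stable $C_0$-semigroup. For each $w\in L^2(\R_+;W)$, the problem $y'=A_Fy+B_1w$, $y(0)=0$, has exactly one solution in $\mathcal Y$. The operator $G_F:w\mapsto(C_1+D_1F)y$ has $L^2$-norm $\|G_F\|<\gamma$.

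A feedback is called \emph{smooth} if it belongs to $L(H_{-1},U)$.
\end{definition}

For a bounded $B_1$ the second requirement follows from the first, so every solution in the sense of \cite{M} is a solution in this sense.

If $F\in L(V,U)$, in particular if $F$ is smooth, then by (\ref{interp}) $B_2F$ is a perturbation of $A$ in $H_{-1}$ with relative bound zero. Hence $A_F$, with domain $H$, generates an analytic semigroup on $H_{-1}$, see \cite[Theorem III.2.10]{EN}. Its restriction to $H$ is similar to it, and so is analytic too.

\begin{definition}\label{open}\rm
The \emph{open loop condition at level $\gamma$} consists of two requirements.
\begin{itemize}
\item[$(o_1)$] For $w=0$ and each $y_0\in H$ there is $u\in L^2(\R_+;U)$ such that $y\in L^2(\R_+;H)$.
\item[$(o_2)$] There are $\gamma_0<\gamma$ and $M$ such that, for $y_0=0$ and each $w\in L^2(\R_+;W)$, some control $u$ gives $\|y\|_2+\|u\|_2\le M\|w\|_2$ and $\|z\|_2\le\gamma_0\|w\|_2$.
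\end{itemize}
The infimum of these levels is denoted by $\gamma_{ol}$.
\end{definition}

In $(o_2)$, the dependence of $u$ on $w$ need not be linear or causal.

\medskip

\textit{Some known results.} We shall use the following facts.

\begin{itemize}
\item[(R1)] The spaces $\mathcal Y$ and $\mathcal Y_*$ embed continuously in $C_0([0,\infty);V)$ and $C_0([0,\infty);V')$, respectively, see \cite[Chapter 1]{LM}. By density of smooth functions, $\langle y,p\rangle'=\langle y',p\rangle+\langle y,p'\rangle$ for $y\in\mathcal Y$, $p\in\mathcal Y_*$.

\item[(R2)] Let $L$ generate a stable analytic semigroup on a Hilbert space $X$, and let $E=L^2(\R_+;D(L))\cap H^1(\R_+;X)$. Then $y\mapsto(y'-Ly,y(0))$ is an isomorphism of $E$ onto $L^2(\R_+;X)\times(X,D(L))_{1/2,2}$, and $p\mapsto p'+Lp$ is an isomorphism of $E$ onto $L^2(\R_+;X)$. This is maximal regularity, see \cite{dS}, \cite[Part II, Chapter 1]{BDDM}.

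\item[(R3)] A $C_0$-semigroup on a Hilbert space $X$ whose orbits are all square integrable is stable (Datko's theorem, \cite[Theorem V.1.8]{EN}). Suppose that $L$ is a generator on $X$, that $B\in L(U,X)$, and that for each initial state some $u\in L^2$ gives a solution of $y'=Ly+Bu$ in $L^2(\R_+;X)$. Then $L+BF$ is stable for some $F\in L(X,U)$, see \cite[Part V, Chapter 1]{BDDM}.

\item[(R4)] Let $K(v,w)$ be a continuous real quadratic functional on a product of Hilbert spaces, uniformly convex in $v$ and uniformly concave in $w$. Then $K$ has exactly one stationary point, and this is a saddle point. Indeed, the linear part of $(\nabla_vK,-\nabla_wK)$ is coercive, hence boundedly invertible by the Lax--Milgram lemma.
\end{itemize}

We apply (R2) to $A-\mu$ with $\mu$ large. It follows that the solutions of $y'=Ay+f$ satisfy
\begin{equation}
\|y\|_{L^2(0,T;H)}+\|y(T)\|_V\le c\left(\|y(0)\|_V+\|f\|_{L^2(0,T;H_{-1})}\right),\qquad 0<T\le1, \label{loc}
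\end{equation}
with $c$ independent of $T$. If $F\in L(V,U)$ and $A_F$ is stable, then (R2) gives the second requirement of Definition \ref{solves}, and Plancherel's theorem gives
\begin{equation}
\|G_F\|=\sup_{\omega\in\R}\|(C_1+D_1F)(i\omega-A_F)^{-1}B_1\|_{L(W,Z)}. \label{gain}
\end{equation}
The letter $c$ stands for various positive constants.

\section{The main result\label{Main}}

The following hypothesis is needed only for the statements on the Riccati equation.

\begin{itemize}
\item[$(h_2)$] There is $c$ such that, for all $\omega\in\R$, $y\in H$ and $u\in U$,
\[
\|y\|_H+\|u\|_U\le c\left(\|(i\omega-A)y-B_2u\|_{H_{-1}}+\|C_1y+D_1u\|_Z\right).
\]
\end{itemize}

It holds if $D_1^*D_1=I$, $D_1^*C_1=0$ and $A+KC_1$ is stable for some $K\in L(Z,H)$, as is assumed in \cite{M}. In that case $\|C_1y+D_1u\|^2=\|C_1y\|^2+\|u\|^2$ and
\[
y=(i\omega-A-KC_1)^{-1}\big\{[(i\omega-A)y-B_2u]+B_2u-KC_1y\big\}.
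\]
The inverse is bounded in $L(H_{-1},H)$ uniformly in $\omega$, by duality, because $A^*+C_1^*K^*$ generates a stable analytic semigroup and has domain $D(A^*)$.

We note two consequences of $(h_2)$. Taking $y=R(i\omega)B_2u$ and letting $\omega\to\infty$, we see that $D_1^*D_1$ is invertible. Also, the solutions of (\ref{sys}) with $y\in\mathcal Y$ and $u,w\in L^2$ satisfy
\begin{equation}
\|y\|_2+\|u\|_2\le c\left(\|z\|_2+\|w\|_2+\|y_0\|_V\right). \label{coer}
\end{equation}
To see this, subtract $e^{(A-\mu)t}y_0\in\mathcal Y$ from $y$, extend all functions by zero to $t<0$, and apply $(h_2)$ to the Fourier transforms.

Assume $(h_2)$ and let $P\in L(V,V')$ be symmetric. For $y\in H$ with $Py\in D(A^*)$ we set
\[
\widetilde Fy=-(D_1^*D_1)^{-1}(B_2^*Py+D_1^*C_1y),\qquad
\Lambda_Py=Ay+B_2\widetilde Fy+\gamma^{-2}B_1B_1^*Py.
\]
We call $P$ a \emph{stabilizing solution} of the Riccati equation if there is a subspace $\mathcal X\subset H$ with $P\mathcal X\subset D(A^*)$ such that $\Lambda_P$, with domain $\mathcal X$, generates a stable $C_0$-semigroup on $V$, and
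\begin{equation}
A^*Py+P\Lambda_Py+C_1^*(C_1+D_1\widetilde F)y=0\qquad\mbox{for all }y\in\mathcal X. \label{Ric}
\end{equation}
If $D_1^*D_1=I$ and $D_1^*C_1=0$, then $\widetilde F=-B_2^*P$ and (\ref{Ric}) is the equation of \cite{M},
\begin{equation}
A^*Py+P(A-B_2B_2^*P+\gamma^{-2}B_1B_1^*P)y+C_1^*C_1y=0. \label{Ric0}
\end{equation}

Finally, let $\eta_v$ be the solution of $\eta'=A\eta+B_1v$, $\eta(0)=0$. For any nonnegative $P\in L(V,V')$ we define
\begin{align*}
\gamma_\infty&=\limsup_{|\omega|\to\infty}\|C_1R(i\omega)B_1\|_{L(W,Z)},\\
\gamma_P&=\lim_{T\downarrow0}\ \sup_{\|v\|_{L^2(0,T;W)}\le1}\Big(\langle\eta_v(T),P\eta_v(T)\rangle+\int_0^T\|C_1\eta_v\|^2dt\Big)^{1/2}.
\end{align*}
The supremum is finite by (\ref{loc}). It is nondecreasing in $T$, as one sees by delaying $v$.

\begin{theorem}\label{main}
Let $(h_1)$ hold and let $\gamma>0$. The following statements are equivalent.
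\begin{itemize}
\item[(a)] A smooth feedback solves the $H^\infty$-problem at level $\gamma$.
\item[(b)] The open loop condition holds at level $\gamma$, and $\gamma_\infty<\gamma$.
\end{itemize}
Consequently,
\[
\inf\{\|G_F\|;\ F\in L(H_{-1},U),\ A_F\mbox{ stable}\}=\max\{\gamma_{ol},\gamma_\infty\}.
\]
If $(h_2)$ holds too, then (a) and (b) are equivalent to
\begin{itemize}
\item[(c)] Equation (\ref{Ric}) has a stabilizing solution $P\ge0$ with $\gamma_P<\gamma$.
\end{itemize}
In that case $P$ is the only stabilizing solution, and $e^{\Lambda_Pt}$ is analytic on $V$.
\end{theorem}

The conditions on $\gamma_\infty$ and $\gamma_P$ disappear when
\begin{equation}
\|R(n)B_1\|_{L(W,H)}\to0\quad\mbox{as }n\to\infty. \label{van}
\end{equation}
This holds if $B_1\in L(W,V)$, in particular if $B_1$ is bounded. It also holds if $(\mu-A)^{-\theta}B_1$ is bounded for some $\theta<1$, or if $B_1:W\to H_{-1}$ is compact.

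\begin{corollary}\label{cor}
Let $(h_1)$, $(h_2)$ and (\ref{van}) hold. Then some $F\in L(H,U)$ solves the $H^\infty$-problem at level $\gamma$ if and only if (\ref{Ric}) has a stabilizing solution $P\ge0$, and if and only if the open loop condition holds at level $\gamma$. The feedback can then be chosen smooth.

If these conditions hold and $B_1\in L(W,V)$, then $\Lambda_P^1=A+B_2\widetilde F$, with domain $\mathcal X$, generates a stable analytic semigroup on $V$, and the gain of this closed loop satisfies $\|G_{\widetilde F}\|<\gamma$.
\end{corollary}

We begin with the properties of $\gamma_\infty$ and $\gamma_P$, and with a reduction to a stable $A$.

\begin{lemma}\label{inv}
(i) For every $P\ge0$ we have $\gamma_\infty\le\gamma_P$. Under (\ref{van}), both numbers are zero.

(ii) If $(o_1)$ holds, then $A_{F_0}$ is stable for some smooth $F_0$.

(iii) For such an $F_0$, replace $(A,C_1)$ by $(A_0,C_0)=(A+B_2F_0,C_1+D_1F_0)$. This preserves the spaces $H_{-1}$ and $V$, the hypotheses $(h_1)$ and $(h_2)$, the statements (a) and (b), the stabilizing solutions $P$ with their operators $\Lambda_P$, and the numbers $\gamma_\infty$ and $\gamma_P$.
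\end{lemma}

\begin{proof}
(i) Let $v(t)=e^{i\omega t}w_0$ and $y_\omega=R(i\omega)B_1w_0$. Then $\eta_v(t)=e^{i\omega t}y_\omega-e^{At}y_\omega$. By (\ref{res})--(\ref{loc}), the norm of the last term in $L^2(0,T;H)$ is at most $c\|y_\omega\|_V\le c|\omega|^{-1/2}\|w_0\|$. Letting $|\omega|\to\infty$ with $T$ fixed, we get $\gamma_\infty\le\gamma_P$.

Next, we write
\begin{equation}
B_1=nR(n)B_1-AR(n)B_1. \label{split}
\end{equation}
The first term is in $L(W,H)$. The second has norm at most $c\|R(n)B_1\|_{L(W,H)}$ in $L(W,H_{-1})$. Hence the supremum defining $\gamma_P$ is at most $c_n\sqrt T+c\|R(n)B_1\|$, and (\ref{van}) implies $\gamma_P=0$.

(ii) The zero control brings any $y_0\in H_{-1}$ into $H$ at time $1$, and from there we use $(o_1)$. Thus (R3) applies with $X=H_{-1}$, a space for which $B_2$ is bounded.

(iii) The replacement amounts to the substitution $u=F_0y+\bar u$, which leaves $y$, $w$ and $z$ unchanged. Since $A_0:H\to H_{-1}$ is an isomorphism, so is $A^*+F_0^*B_2^*:D(A^*)\to H$. Hence $D(A_0^*)=D(A^*)$. This proves the claims on the spaces, on $(h_1)$, $(h_2)$, (a), and on the open loop condition.

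With $z=C_1y+D_1u$, the relation $u=\widetilde Fy$ means $B_2^*Py+D_1^*z=0$. When it holds, we have $A_0^*Py+C_0^*z=A^*Py+C_1^*z$. So $\Lambda_P$ and (\ref{Ric}) are preserved. Further,
\[
C_0(i\omega-A_0)^{-1}B_1-C_1R(i\omega)B_1=(C_1R(i\omega)B_2+D_1)F_0(i\omega-A_0)^{-1}B_1=O(|\omega|^{-1}),
\]
so $\gamma_\infty$ is preserved. Finally, let $\eta_v^0$ be the analogue of $\eta_v$ for $A_0$. We have $\|\eta^0_v(t)\|_{H_{-1}}\le c\sqrt t\,\|v\|$, whence $\|F_0\eta_v^0\|_{L^2(0,T;U)}\le cT\|v\|$. By (\ref{loc}) applied to $\eta_v^0-\eta_v$, the supremum defining $\gamma_P$ changes by $O(T)$.
\end{proof}

\noindent\textbf{Proof} of Theorem \ref{main}. If $F\in L(H,U)$ solves the problem, then the controls $u=Fy$ satisfy the open loop condition. The constant $M$ is provided by the closed graph theorem. If $F$ is smooth, then Lemma \ref{inv}(iii) and (\ref{gain}) give $\gamma_\infty\le\|G_F\|$. Thus (a) implies (b).

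Assume now (b). By Lemma \ref{inv} we may suppose that $A$ is stable. We show first that the open loop controls can be chosen regular in time.

\begin{lemma}\label{roll}
There are $\gamma_1<\gamma$ and $M_1$ such that, for $y_0=0$ and each $w\in L^2(\R_+;W)$, some $u\in H^1(\R_+;U)$ satisfies
\[
u(0)=0,\qquad \|u\|_2^2+\|u'\|_2^2\le M_1\|w\|_2^2,\qquad \|z\|_2\le\gamma_1\|w\|_2 .
\]
\end{lemma}

\begin{proof}
Let $G(s)=C_1R(s)B_1$, which is bounded for $\re s\geq 0$. Increasing $\gamma_0<\gamma$ if necessary, we may assume that $\|G(i\omega)\|\le\gamma_0$ for $|\omega|\ge\omega_0$. For an integer $k\ge1$ we put
\[
\phi(s)=\frac1k\sum_{j=1}^k\frac{2^j}{s+2^j}.
\]
At $s=i\omega$ we have $|\phi|\le1$, $0\le\re\phi\le1$, $|1-\phi|\le|\omega|/k$ and
\[
|\operatorname{Im}\phi|\le\frac1k\sum_{j}\min\{2^j/|\omega|,\,|\omega|/2^j\}\le\frac4k.
\]
So $\phi^2$ lies within $8/k$ of the interval $[0,1]$. Treating separately $|\omega|\ge\omega_0$ and $|\omega|<\omega_0$, we obtain on the whole imaginary axis
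\begin{equation}
|\phi|^2+|1-\phi^2|\le1+\frac{16}k,\qquad |1-\phi^2|\,\|G\|^2\le\gamma_0^2|1-\phi^2|+\frac ck, \label{phi}
\end{equation}
with $c$ independent of $k$.

Given $w$, we apply $(o_2)$ to the disturbance whose Laplace transform is $\phi\widehat w$. Let $u_1$ and $z_1$ be the resulting control and output, and define $u$ by $\widehat u=\phi\widehat u_1$. Then $u\in H^1(\R_+;U)$, $u(0)=0$ and $\|u\|_{H^1}\le c_k\|w\|_2$. The output of the pair $(u,w)$ is given by $\widehat z=\phi\widehat z_1+(1-\phi^2)G\widehat w$. By the Cauchy--Schwarz inequality,
\[
\|\widehat z\|^2\le\left(|\phi|^2+|1-\phi^2|\right)\left(\|\widehat z_1\|^2+|1-\phi^2|\,\|G\widehat w\|^2\right).
\]
We integrate over the imaginary axis, and use (\ref{phi}) and $\int\|\widehat z_1\|^2\le\gamma_0^2\int|\phi|^2\|\widehat w\|^2$. This gives
\[
\|z\|_2^2\le\Big(1+\frac{16}k\Big)\Big\{\Big(1+\frac{16}k\Big)\gamma_0^2+\frac ck\Big\}\|w\|_2^2,
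\]
and it remains to take $k$ large.
\end{proof}

We fix $\gamma_2\in(\gamma_1,\gamma)$ and $\varepsilon>0$ such that $\delta:=\gamma_2^2-\gamma_1^2-\varepsilon M_1>0$. For $y_0\in V$, $u_0\in U$ and $w\in L^2(\R_+;W)$ we set
\[
\Phi(y_0,u_0,w)=\min_{u\in H^1(\R_+;U),\ u(0)=u_0}\left\{\|z\|_2^2+\varepsilon\|u\|_2^2+\varepsilon\|u'\|_2^2-\gamma_2^2\|w\|_2^2\right\}.
\]
By (R2), the expression in braces is a bounded quadratic form in $(y_0,u,w)$. It is uniformly convex in $u$, so the minimizer is a bounded linear function of $(y_0,u_0,w)$, and $\Phi$ is a bounded quadratic form. Lemma \ref{roll} and the inequality $\|u(0)\|^2\le\|u\|_2^2+\|u'\|_2^2$ give
\begin{equation}
\Phi(0,0,w)\le-\delta\|w\|_2^2,\qquad \Phi(y_0,u_0,0)\ge\varepsilon\|u_0\|^2. \label{Phi}
\end{equation}
It follows that $\Sigma(y_0,u_0)=\max_w\Phi(y_0,u_0,w)$ is a bounded quadratic form on $V\times U$, and that $\Sigma(y_0,u_0)\ge\varepsilon\|u_0\|^2$. We define the feedback by
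\[
Fy_0=\mbox{the minimizer of }\Sigma(y_0,\cdot).
\]
Then $F\in L(V,U)$, and $\sigma(y_0):=\Sigma(y_0,Fy_0)=\langle y_0,Qy_0\rangle$ for a nonnegative $Q\in L(V,V')$.

\begin{lemma}\label{diss}
Let $y_0\in H$ and $w_0\in W$ be such that $f:=A_Fy_0+B_1w_0\in H$. Then
\begin{equation}
2\re\langle f,Qy_0\rangle+\|(C_1+D_1F)y_0\|^2+\varepsilon\|Fy_0\|^2\le\gamma_2^2\|w_0\|^2. \label{KYP}
\end{equation}
\end{lemma}

\begin{proof}
Let $u_0=Fy_0$ and $0<T\le1$. For $v\in L^2(0,T;U)$ put $u_v(t)=u_0+\int_0^tv$. Let $y_v$ and $z_v$ be the state and output on $[0,T]$ produced by $y_0$, $u_v$ and the constant disturbance $w_0$. For $\bar w\in L^2(\R_+;W)$ we set
\begin{align*}
I(v)&=\int_0^T\left(\|z_v\|^2+\varepsilon\|u_v\|^2+\varepsilon\|v\|^2\right)dt-T\gamma_2^2\|w_0\|^2,\\
K(v,\bar w)&=I(v)+\Phi(y_v(T),u_v(T),\bar w).
\end{align*}
Let $w$ equal $w_0$ on $(0,T)$ and $\bar w(\cdot-T)$ afterwards. Splitting the controls at time $T$, we get
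\[
\min_vK(v,\bar w)=\Phi(y_0,u_0,w)\le\Sigma(y_0,u_0)=\sigma(y_0).
\]
On the other hand,
\[
\max_{\bar w}K(v,\bar w)=I(v)+\Sigma(y_v(T),u_v(T))\ge I(v)+\sigma(y_v(T)).
\]
By (\ref{Phi}), $K$ is uniformly convex in $v$ and uniformly concave in $\bar w$. By (R4) it has a saddle point, whose first component $v$, depending on $T$, therefore satisfies
\begin{equation}
I(v)+\sigma(y_v(T))\le\sigma(y_0). \label{DP}
\end{equation}

We now let $T\to0$. We have
\[
y_v(t)=y_0+\int_0^te^{Ar}f\,dr+\xi(t),\qquad \xi'=A\xi+B_2(u_v-u_0),\quad\xi(0)=0,
\]
and by (\ref{loc})
\begin{equation}
\|u_v-u_0\|_{L^2(0,T;U)}+\|\xi\|_{L^2(0,T;H)}+\|\xi(T)\|_V\le cT\|v\|_{L^2(0,T;U)}. \label{xi}
\end{equation}
Since $\sigma\ge0$, (\ref{DP}) shows that $\|v\|_{L^2(0,T;U)}$ stays bounded. Hence $\|y_v(T)-y_0\|_V\le cT$. Using (\ref{DP}) again, we obtain $\|v\|^2_{L^2(0,T;U)}\le cT$, so the left-hand side of (\ref{xi}) is $O(T^{3/2})$. Therefore $(y_v(T)-y_0)/T\to f$ in $V$, and
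\[
\frac1T\int_0^T\left(\|z_v\|^2+\varepsilon\|u_v\|^2\right)dt\to\|(C_1+D_1F)y_0\|^2+\varepsilon\|Fy_0\|^2.
\]
We drop the term $\varepsilon\|v\|^2$ in (\ref{DP}), divide by $T$ and obtain (\ref{KYP}).
\end{proof}

\noindent\textit{Proof} of Theorem \ref{main}, continued. Since $F\in L(V,U)$, $e^{A_Ft}$ is an analytic semigroup on $H$. Let $y(t)=e^{A_Ft}y_0$, with $y_0$ in the domain of its generator. By (\ref{KYP}) with $w_0=0$,
\[
\frac d{dt}\sigma(y(t))+\varepsilon\|Fy(t)\|^2\le0,
\]
so $\|Fy\|_2\le c\|y_0\|_H$. As $y'=Ay+B_2Fy$ and $A$ is stable, (R2) gives $\|y\|_2\le c\|y_0\|_H$. By density and (R3), $A_F$ is stable.

Next, we take $y_0=(i\omega-A_F)^{-1}B_1w_0$ in (\ref{KYP}). Then $f=i\omega y_0$, so the first term vanishes, and (\ref{gain}) yields $\|G_F\|\le\gamma_2$.

It remains to make $F$ smooth. Let $F_n=nFR(n)\in L(H_{-1},U)$. By (\ref{res}) and (\ref{interp}),
\[
\|y-nR(n)y\|_V=\|R(n)Ay\|_V\le cn^{-1/2}\|y\|_H,
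\]
so $F_n\to F$ in $L(H,U)$. The resolvent of $A_F$ is bounded in $L(H_{-1},H)$ on $\re s\ge0$. By a Neumann series, the resolvent of $A_{F_n}$ exists there for $n$ large, and converges to it uniformly in this norm. Thus the analytic semigroup $e^{A_{F_n}t}$ is stable and $\|G_{F_n}\|<\gamma$ for $n$ large. This proves that (b) implies (a).

\medskip

From now on we assume $(h_2)$. We shall use the optimality system formed by (\ref{sys}) and
\begin{equation}
-p'=A^*p+C_1^*z,\qquad B_2^*p+D_1^*z=0,\qquad B_1^*p=\gamma^2w, \label{opt}
\end{equation}
with $y\in\mathcal Y$, $p\in\mathcal Y_*$ and $u,w\in L^2$. If $p$ solves the first equation of (\ref{opt}), and $(\tilde y,\tilde u,\tilde w,\tilde z)$ solves (\ref{sys}) on $(0,T)$ with $\tilde y(0)\in V$ and $\tilde u,\tilde w\in L^2$, then (R1) gives
\begin{equation}
\langle\tilde y,p\rangle\Big|_0^T=\int_0^T\left\{(\tilde w,B_1^*p)+(\tilde u,B_2^*p+D_1^*z)-(\tilde z,z)\right\}dt. \label{green}
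\end{equation}

\begin{lemma}\label{game}
Statement (a) implies (c), and $e^{\Lambda_Pt}$ is analytic on $V$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{inv}(iii) with the feedback given by (a). So we may assume that $A$ is stable and that the gain $\|G_0\|$ of the zero feedback is less than $\gamma$. For $y_0=x\in V$, let
\[
J(x,u,w)=\|z\|_2^2-\gamma^2\|w\|_2^2 .
\]
This functional is uniformly concave in $w$, and uniformly convex in $u$ by (\ref{coer}). By (R4) it has a unique stationary point $(u_x,w_x)$, which is a saddle point.

By (R2), the first equation of (\ref{opt}) determines $p\in\mathcal Y_*$ from $z$. By (\ref{green}) with $\tilde y(0)=0$ and $T\to\infty$, the other two equations say exactly that $(u,w)$ is stationary. Hence the optimality system has a unique solution $(y_x,u_x,w_x,z_x,p_x)$ with $y_x(0)=x$, and this is a bounded linear function of $x$. We set
\[
Px=p_x(0),\qquad S(t)x=y_x(t).
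\]
Then $P\in L(V,V')$, and (\ref{green}) gives
\[
\langle\tilde x,Px\rangle=\int_0^\infty\left\{(z_{\tilde x},z_x)-\gamma^2(w_{\tilde x},w_x)\right\}dt.
\]
Thus $P$ is symmetric, and by the saddle point property
\begin{equation}
0\le J(x,u_x,0)\le\langle x,Px\rangle\le J(x,0,w_x). \label{sad}
\end{equation}
Given $v\in L^2(0,T;W)$, take $x=\eta_v(T)$, and let $w$ equal $v$ on $(0,T)$ and $w_x(\cdot-T)$ afterwards. By (\ref{sad}),
\[
\langle x,Px\rangle+\int_0^T\left(\|C_1\eta_v\|^2-\gamma^2\|v\|^2\right)dt\le J(0,0,w)\le-\left(\gamma^2-\|G_0\|^2\right)\int_0^T\|v\|^2dt.
\]
Hence $\gamma_P\le\|G_0\|<\gamma$.

By uniqueness, the left translate by $t$ of the solution starting at $x$ is the solution starting at $S(t)x$. So $S(t)$ is a $C_0$-semigroup on $V$, and it is stable by (R3). Let $\Lambda$ be its generator and $\mathcal X=D(\Lambda)$. If $x\in\mathcal X$, the components of the solution belong to the domain of the generator of the left translations in the respective $L^2$ spaces. That is, $y_x,u_x,w_x,p_x$ are $H^1$ functions with values in $H,U,W,D(A^*)$, and their derivatives are $y_{\Lambda x},u_{\Lambda x},w_{\Lambda x},p_{\Lambda x}$. We may then evaluate (\ref{sys}) and (\ref{opt}) at $t=0$. This gives $x\in H$, $Px\in D(A^*)$, $u_x(0)=\widetilde Fx$, $\Lambda x=\Lambda_Px$ and (\ref{Ric}).

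To prove analyticity, we replace $(A,B_1,B_2)$ by $(\tau A,\tau B_1,\tau B_2)$, with $\tau$ near $1$. The new optimality system is solved by $y_x(\tau t)$, $u_x(\tau t)$, $w_x(\tau t)$ and $\tau^{-1}p_x(\tau t)$. The isomorphism $y\mapsto(y'-\tau Ay,y(0))$ of (R2) depends smoothly on $\tau$ in the operator norm. So does the form $J$, and hence the invertible linear system of (R4). It follows that the operator $x\mapsto y_x(\tau\,\cdot)$ is a smooth function of $\tau$ with values in $L(V,\mathcal Y)$. By (R1), $S(t)$ is then differentiable in norm for $t>0$, with $\sup_{t>0}\|tS'(t)\|_{L(V)}<\infty$. This implies analyticity, see \cite[Theorem II.4.6]{EN}.
\end{proof}

\begin{lemma}\label{conv}
Statement (c) implies (b).
\end{lemma}

\begin{proof}
By Lemma \ref{inv}(i), $\gamma_\infty<\gamma$. Let $S(t)=e^{\Lambda_Pt}$ and $q(x)=\langle x,Px\rangle$. We endow $\mathcal X$ with the graph norm. By the closed graph theorem, $\mathcal X\subset H$ continuously and $P\in L(\mathcal X,D(A^*))$. For $x\in\mathcal X$ we set
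\begin{equation}
y_x=S(\cdot)x,\quad p_x=Py_x,\quad u_x=\widetilde Fy_x,\quad w_x=\gamma^{-2}B_1^*p_x,\quad z_x=C_1y_x+D_1u_x. \label{traj}
\end{equation}
These functions decay exponentially, and by (\ref{Ric}) they solve the optimality system. From (\ref{green}) we get
\begin{align}
q(y_x(T))-q(x)&=\int_0^T\left(\gamma^2\|w_x\|^2-\|z_x\|^2\right)dt, \label{en}\\
\langle\eta_v(T),Py_x(T)\rangle&=\int_0^T\left\{\gamma^2(v,w_x)-(C_1\eta_v,z_x)\right\}dt. \notag
\end{align}
Since $\gamma_P<\gamma$, we can fix $T\in(0,1]$ and $\beta>0$ such that, for all $v$,
\[
q(\eta_v(T))+\int_0^T\|C_1\eta_v\|^2dt\le(\gamma^2-\beta)\int_0^T\|v\|^2dt.
\]
Consider on $(0,T)$ the solution $(y,u,w)=(y_x+\eta_v,u_x,w_x+v)$ of (\ref{sys}). Expanding the squares and using the last three relations, we obtain
\begin{equation}
q(y(T))+\int_0^T\left(\|z\|^2-\gamma^2\|w\|^2+\beta\|v\|^2\right)dt\le q(x). \label{step}
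\end{equation}

The choice $v=-w_x$ gives $\beta\int_0^T\|w_x\|^2dt\le q(x)$, because $q\ge0$. Applying this to $S(kT)x$ and summing over $k$, we get $\|w_x\|_2\le c\|x\|_V$. By (\ref{en}) the same bound holds for $z_x$, and by (\ref{coer}) for $y_x$ and $u_x$. Therefore $y_x,u_x,w_x$ extend by density to all $x\in V$. The extensions solve (\ref{sys}) and satisfy (\ref{step}).

Let now $y_0\in V$ and $w\in L^2(\R_+;W)$. We construct a control interval by interval. We put $x_0=y_0$ and, for $k\geq 0$ and $0<t<T$,
\[
u(kT+t)=u_{x_k}(t),\qquad v_k(t)=w(kT+t)-w_{x_k}(t),\qquad x_{k+1}=S(T)x_k+\eta_{v_k}(T).
\]
The corresponding state is $y(kT+t)=y_{x_k}(t)+\eta_{v_k}(t)$. Let $E=\sum_k\int_0^T\|v_k\|^2dt$. Summing (\ref{step}) over $k$, we get
\[
\|z\|_2^2+\beta E\le q(y_0)+\gamma^2\|w\|_2^2 .
\]
By (\ref{loc}), the stability of $S(t)$ and Young's inequality for sequences, we have $\sum_k\|x_k\|_V^2\le c(\|y_0\|_V^2+E)$. Hence
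\[
\|y\|_2^2+\|u\|_2^2+\|w\|_2^2\le c\left(\|y_0\|_V^2+E\right).
\]
For $w=0$, the last two displayed inequalities give $(o_1)$. For $y_0=0$ they give $\|y\|_2+\|u\|_2\le M\|w\|_2$ and $\|z\|_2^2\le(\gamma^2-\beta/c)\|w\|_2^2$, which is $(o_2)$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main}]
Only uniqueness is left. Assume (a) and make the reduction used in Lemma \ref{game}. For any stabilizing solution and any $x$ in its space $\mathcal X$, the functions (\ref{traj}) solve the optimality system. Since that system has only one solution and $\mathcal X$ is dense in $V$, the operator $P$ and its semigroup are those of Lemma \ref{game}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We saw that any solution $F\in L(H,U)$ yields the open loop condition. So the first part follows from Theorem \ref{main} and Lemma \ref{inv}(i).

Let $B_1\in L(W,V)$. Then $\Lambda_P^1=\Lambda_P-\gamma^{-2}B_1B_1^*P$ is a bounded perturbation of $\Lambda_P$ in $V$, so it generates an analytic semigroup. Differentiating (\ref{en}) at $T=0$, we find
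\begin{equation}
2\re\langle\Lambda_P^1x,Px\rangle+\|(C_1+D_1\widetilde F)x\|^2+\gamma^{-2}\|B_1^*Px\|^2=0,\qquad x\in\mathcal X. \label{lyap}
\end{equation}
For $y(t)=e^{\Lambda_P^1t}x$ this gives $\|B_1^*Py\|_2\le c\|x\|_V$. Since $y'=\Lambda_Py-\gamma^{-2}B_1B_1^*Py$ and $\Lambda_P$ is stable, $\|y\|_{L^2(\R_+;V)}\le c\|x\|_V$. By (R3), $\Lambda_P^1$ is stable.

By (R2), the closed loop state lies in $L^2(\R_+;\mathcal X)$ and the gain can be computed on the imaginary axis. Take $x=(i\omega-\Lambda_P^1)^{-1}B_1w_0$ and $\widetilde w=w_0-\gamma^{-2}B_1^*Px$. Then (\ref{lyap}) reads
\[
\|(C_1+D_1\widetilde F)x\|^2=\gamma^2\|w_0\|^2-\gamma^2\|\widetilde w\|^2 .
\]
We also have $x=(i\omega-\Lambda_P)^{-1}B_1\widetilde w$, so $\|w_0\|\le c\|\widetilde w\|$ uniformly in $\omega$. Hence $\|G_{\widetilde F}\|<\gamma$.
\end{proof}

\begin{remark}\rm
Under (\ref{L1}) one can return from $V$ to $H$, and so recover the conclusions of \cite{M}. Let the equivalent conditions of Corollary \ref{cor} hold, with $B_1$ bounded, $D_1^*D_1=I$ and $D_1^*C_1=0$. Put $\kappa(\tau)=\int_0^\tau\|B_2^*e^{A^*t}\|dt$. For $x\in\mathcal X$, the numbers $m_y=\sup_t\|y_x(t)\|_H$ and $m_u=\sup_t\|u_x(t)\|$ are finite, and $\|y_x(t)\|_V+\|p_x(t)\|_H\le c\|x\|_H$. The variation of constants formulas for $p_x$ and $y_x$, on intervals of length at most $\tau\le1$, give
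\[
m_u\le c\kappa(\tau)m_y+c_\tau\|x\|_H,\qquad m_y\le\kappa(\tau)m_u+c_\tau\|x\|_H .
\]
Taking $\tau$ small, we get $\|\widetilde Fx\|\le c\|x\|_H$. So $\widetilde F|_{\mathcal X}$ has an extension $\bar F\in L(H,U)$.

Let $L=B_2\bar F+\gamma^{-2}B_1B_1^*P$. By (\ref{L1}) and dominated convergence, $\|R(n)B_2\|\to0$. Splitting $B_2$ as in (\ref{split}), we deduce that $\|R(s)L\|_{L(H)}\to0$ as $|s|\to\infty$, $\re s\ge0$. Hence $(s-\Lambda_P)^{-1}=(I-R(s)L)^{-1}R(s)$ is $O(1/|s|)$ in $L(H)$. As $\mathcal X\subset H$, this resolvent belongs to $L(H)$ for all $\re s\ge0$. Thus the part of $\Lambda_P$ in $H$ generates a stable analytic semigroup on $H$. The same argument applies to $\Lambda_P^1$.
\end{remark}

\section{The case of a Dirichlet boundary control in $H^{-1/2}(\Gamma)$\label{Hardy}}

Let $\Omega\subset\R^N$, $N\ge3$, be a bounded domain with smooth boundary $\Gamma$ and $0\in\Omega$. Let $0\le\lambda<(N-2)^2/4$ and $a_0>0$, and let $\Omega_0\subset\Omega_C$ be open subsets of $\Omega$. We consider
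\begin{equation}
\begin{array}{ll}
y_t-\Delta y-\lambda|x|^{-2}y-a_0\chi_{\Omega_0}y=w_1&\mbox{in }\R_+\times\Omega,\\[2pt]
y=u+w_2&\mbox{on }\R_+\times\Gamma,\\[2pt]
z=(\chi_{\Omega_C}y,u).&
\end{array} \label{pde}
\end{equation}
In \cite[Section 5]{M} the control ranges over a finite dimensional subspace of $L^2(\Gamma)$, and $w_2=0$. Here we take, for some $\alpha\in[0,1/2]$,
\[
H=L^2(\Omega),\quad U=H^{-1/2}(\Gamma),\quad W=L^2(\Omega)\times H^{-\alpha}(\Gamma),\quad Z=H\times U .
\]

$(h_1)$ Let $Ay=\Delta y+\lambda|x|^{-2}y+a_0\chi_{\Omega_0}y$, with $D(A)=\{y\in H_0^1(\Omega);\ Ay\in L^2(\Omega)\}$. By the Hardy inequality, $A$ is self-adjoint and bounded above, with form domain $H_0^1(\Omega)$ and compact resolvent. By elliptic regularity, the elements of $D(A)$ are $H^2$ near $\Gamma$, and $\partial_\nu\in L(D(A),H^{1/2}(\Gamma))$. In accordance with Green's formula we set
\[
\langle B_2u,\psi\rangle=-\langle u,\partial_\nu\psi\rangle_{H^{-1/2}(\Gamma),H^{1/2}(\Gamma)},\quad\psi\in D(A),\qquad B_1(w_1,w_2)=w_1+B_2w_2.
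\]
Both operators are continuous with values in $H_{-1}$.

$(h_2)$ We have $D_1^*D_1=I$ and $D_1^*C_1=0$. The operator $A-a_0\chi_{\Omega_C}$ is negative definite by the Hardy and Poincar\'e inequalities. So $(A,C_1)$ is detectable, and $(h_2)$ holds.

\medskip

This $B_2$ does not satisfy (\ref{L1}), it is not $L^2$-admissible in $H$, and $(\mu-A)^{-\theta}B_2$ is unbounded for all $\theta<1$. Indeed, any of the three opposite statements implies $\|R(n)B_2\|\to0$. Splitting $B_2$ as in (\ref{split}), we would conclude that $B_2:U\to H_{-1}$ is compact. But $\partial_\nu:D(A)\to H^{1/2}(\Gamma)$ is onto, because $D(A)$ contains all functions of $H^2(\Omega)\cap H_0^1(\Omega)$ which vanish near $0$.

\begin{theorem}
Let $\gamma>0$, and assume that $\alpha<1/2$ or that $\overline{\Omega}_C\subset\Omega$. Then the following statements on (\ref{pde}) are equivalent:
\begin{itemize}
\item[(i)] some $F\in L(L^2(\Omega),H^{-1/2}(\Gamma))$ solves the $H^\infty$-problem at level $\gamma$;
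\item[(ii)] the open loop condition holds at level $\gamma$;
\item[(iii)] equation (\ref{Ric0}) has a stabilizing solution $P\ge0$ with $\gamma_P<\gamma$.
\end{itemize}
If $\alpha<1/2$, the inequality in (iii) holds automatically.
\end{theorem}

\begin{proof}
If $\alpha<1/2$, then $B_1:W\to H_{-1}$ is compact and Corollary \ref{cor} applies. If $\overline\Omega_C\subset\Omega$, it suffices by Theorem \ref{main} to show that $\gamma_\infty=0$. For $|\omega|$ large let $\psi=R(i\omega)\chi_{\Omega_C}f$, so that $\|\psi\|_{H^1(\Omega)}\le c|\omega|^{-1/2}\|f\|_H$. Let $\rho$ be a smooth function equal to $1$ near $\Gamma$ and to $0$ near $\overline\Omega_C\cup\{0\}$. Then
\[
(i\omega-A)(\rho\psi)=-2\nabla\rho\cdot\nabla\psi-\psi\Delta\rho ,
\]
whence $\|\partial_\nu\psi\|_{H^{1/2}(\Gamma)}\le c\|\rho\psi\|_{D(A)}\le c|\omega|^{-1/2}\|f\|_H$. Thus $\|B_1^*R(i\omega)C_1^*\|\to0$, and the claim follows by duality.
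\end{proof}

\section{The case of diagonal systems: two counterexamples\label{Diag}}

In both examples $A$ is self-adjoint and negative definite, with compact resolvent, and $(h_1)$, $(h_2)$ hold. The first shows that the inequality $\gamma_\infty<\gamma$ cannot be deleted from Theorem \ref{main}(b), even if all feedbacks in $L(H,U)$ are allowed in (a).

\begin{theorem}
Let $H=U=W=\ell^2$, $Z=\ell^2\times\ell^2$ and $r>5$, and consider
\[
y_k'=r^{2k}(-y_k+u_k+w_k),\qquad z=\big((u_k+y_{k+1}-y_k)_{k\ge1},\ u/r\big).
\]
Then $\gamma_{ol}\le5/r$, but no $F\in L(H,U)$ solves the $H^\infty$-problem at level $1$.
\end{theorem}

\begin{proof}
Put $a_k=s/(s+r^{2k})$ and $b_k=s/(s+r^{2k+1})$. With the convention $w_0=0$, we define a causal control by
\[
\widehat u_k+\widehat w_k=b_k\widehat w_k+(1-b_{k-1})\widehat w_{k-1}.
\]
Then $\|u\|_2\le3\|w\|_2$ and $\widehat y_k=(1-a_k)(\widehat u_k+\widehat w_k)$. The Laplace transform of the $k$-th entry of the first component of $z$ is
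\[
a_k(1-b_{k-1})\widehat w_{k-1}-\left\{b_k(1-a_k)+a_{k+1}(1-b_k)\right\}\widehat w_k+b_{k+1}(1-a_{k+1})\widehat w_{k+1}.
\]
Each of the four products has the form $\frac{s}{s+r^{j+1}}\cdot\frac{r^j}{s+r^j}$, so its modulus is at most $1/r$ for $\re s\ge0$. Hence $\|z\|_2^2\le(16+9)r^{-2}\|w\|_2^2$. As $A$ is stable, $\gamma_{ol}\le5/r$.

Suppose that $F\in L(H,U)$ solves the problem at level $1$. Let $e_1$ be the first unit vector and $g=e_1-Fe_1$. Since $B_1=B_2=-A$, we have $A_Fe_1+B_1g=0$. Stability forces $g\ne0$. For $\chi\in C_0^\infty(\R_+)$, the state $y=\chi e_1$ is the closed loop response to $w=\chi g+r^{-2}\chi'e_1$, and the first component of the output is $-\chi g$. Replacing $\chi(t)$ by $\chi(t/T)$ and letting $T\to\infty$, we get $\|G_F\|\ge1$, a contradiction.
\end{proof}

We do not have a criterion for the solvability by a non-smooth $F\in L(H,U)$ at levels $\gamma\le\gamma_\infty$. This range is empty under (\ref{van}).

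The second example shows that $V$ cannot be replaced by $H$ in Theorem \ref{main}(c), and that the bounded feedback of Corollary \ref{cor} cannot in general be $\widetilde F$. It rests on the classical fact that the Hilbert matrix $\mathcal H=((k-j)^{-1})_{k\ne j}$, with zero diagonal, is bounded on $\ell^2$ while its triangular part is not.

\begin{theorem}
Let $H=(\ell^2)^3$, $U=\ell^2$, $B_1=0$ and $\lambda_k=2^k$. For $y=(\xi,\zeta,\theta)$ consider
\[
\xi_k'=-2\lambda_k\xi_k,\quad \zeta_k'=\lambda_k(u_k-\zeta_k),\quad \theta_k'=\lambda_k^4(u_k-\theta_k),\qquad z=\big(\sqrt3(\zeta+\mathcal H\xi),u\big).
\]
Then the stabilizing solution $P$ exists, but $e^{\Lambda_Pt}$ does not restrict to a $C_0$-semigroup on $H$, and $\widetilde F|_{\mathcal X}$ is unbounded for the norm of $H$.
\end{theorem}

\begin{proof}
Statement (a) holds with $F=0$, so $P$ exists. We solve the optimality system with $\zeta(0)=\theta(0)=0$, $\xi_j(0)=n^{-1/2}$ for $j\le n$, and $\xi_j(0)=0$ for $j>n$. Thus $\|y_0\|_H=1$.

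The third component of $p$ vanishes, and (\ref{opt}) gives $u_k'=\lambda_k(u_k+3\zeta_k+3(\mathcal H\xi)_k)$. So $m=u+\zeta$ satisfies $m_k'=\lambda_k(2m_k+3(\mathcal H\xi)_k)$. Since $m_k\in L^2(\R_+)$,
\[
m_k(t)=-\frac{3}{2\sqrt n}\sum_{j\le n,\ j\ne k}\frac{e^{-2\lambda_jt}}{(1+2^{j-k})(k-j)},\qquad \zeta_k'=\lambda_k(m_k-2\zeta_k).
\]
For $t=0$ and $k\le n$, the sum is at least $\frac12\log k-1$. For $k\le n$ and $t\le4^{-n}$ we have $u_k(t)=m_k(0)+O(2^{-n}\sqrt n)$, whence
\[
\theta_k(4^{-n})=\big(1-e^{-16^k4^{-n}}\big)m_k(0)+O(2^{-n}\sqrt n).
\]
Summing the squares over $n/2\le k\le n$, we get $\|y(4^{-n})\|_H\ge c\log n$ for $n$ large. So $e^{\Lambda_Pt}$ is not bounded in $L(H)$ near $t=0$.

For fixed $n$, the functions $m_k,\zeta_k,\theta_k$ are bounded by $c_n/k$. By dominated convergence, $y(t)\to y_0$ in $H$ and $u(t)\to m(0)$ in $U$ as $t\to0$. For $t>0$ we have $y(t)\in\mathcal X$, by analyticity, and $u(t)=\widetilde Fy(t)$. Since $\|m(0)\|\ge c\log n$ for $n$ large, $\widetilde F$ is unbounded.
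\end{proof}

\end{document}
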